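# Iteration complexity of hill climbing for the minimum-trace directed acyclic graph: exponential lower bounds and the effect of sampling noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Kim (2025) showed that, under a separation condition on the error variances, hill climbing on the trace with random-to-random (R2R) moves has no spurious strict local optimum. They left polynomial-time convergence open. We prove three results for Gaussian models with $p$ variables. First, under their condition, steepest ascent on the population covariance can take $2^{\Omega(p)}$ iterations from a constant fraction of all starting orderings, although the true ordering is the only local optimum. Second, suppose that the condition holds with margin $\gamma$ and that the sample size satisfies $n\gtrsim p/\gamma^2$. With high probability, steepest ascent on the sample covariance then finds the true ordering from every start, in a number of iterations polynomial in $n$, $p$ and the condition number. Third, identifiability alone gives no such guarantee. There are ill-conditioned models with equal error variances, and a starting ordering, such that for any $n\gtrsim p$, with high probability, every sequence of improving R2R moves needs $2^{\Omega(\sqrt p)}$ moves to reach a local optimum. With unrestricted variances this bound becomes $2^{\Omega(p)}$.

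*Keywords:* Causal discovery; Directed acyclic graph; Hill climbing; Iteration complexity; Order-based search; Smoothed analysis.

## 1 Introduction

We study the running time of local search over causal orderings. Searching over orderings is a standard way to learn a directed acyclic graph (DAG) (Teyssier and Koller, 2005). In Gaussian linear models, equal error variances make the DAG identifiable (Peters and Bühlmann, 2014), and the true orderings then minimize the sum of the residual variances, called the trace. This objective underlies both penalized least squares (Aragam et al., 2019) and Bayesian order-based learning (Chang et al., 2024).

Chang and Kim (2025) proved that the trace still identifies the DAG when the error variances increase weakly along the true ordering. Under a stronger separation condition, they also proved that steepest ascent with random-to-random (R2R) moves has no spurious strict local optimum. Later methods have adopted R2R moves on this basis (Chang and Taskin, 2026; Taskin et al., 2026). The running time remained unknown. In their simulations with a penalized score, Chang and Kim never observed more than $p-1$ iterations, and they suggested that a polynomial bound might hold under suitable assumptions.

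We show that the answer depends on both the separation condition and the sampling noise.

1. On the population covariance, separation does not give a polynomial bound. Steepest ascent from a random start can take exponentially many iterations, even when the covariance is well conditioned and the true ordering is the only local optimum (Theorem 1).
2. On the sample covariance, separation with a margin gives a bound polynomial in $p$, the sample size and the condition number, once the sample is large enough to resolve the margin (Theorem 2). No assumption on edge strengths or faithfulness is needed.
3. Without separation, sampling noise need not help, and neither does any other rule for choosing among improving moves. From a prescribed start in an ill-conditioned model with equal error variances, every rule needs $2^{\Omega(\sqrt p)}$ moves, with high probability at each sample size above a constant multiple of $p$ (Theorem 3).

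Exponential lower bounds for local search are classical for weighted problems such as Max-Cut (Schäffer and Yannakakis, 1991). We borrow the general idea of nested gadgets, in which each level makes the next one run repeatedly (see, e.g., Monien and Tscheuschner, 2010). Theorem 2 is in the spirit of smoothed analysis (Spielman and Teng, 2004; Angel et al., 2017), with the perturbation supplied by the data.

There is also a parallel with lattice reduction. There an R2R move is called a deep insertion (Schnorr and Euchner, 1994), and the trace is the squared sum of the Gram–Schmidt lengths (Yasuda and Yamaguchi, 2019; Bhattacherjee et al., 2025). The closest lower bound known to us is a recent exponential bound for the optimal LLL algorithm (arXiv:2612.40935), which makes adjacent swaps in a prescribed order. Our bounds concern steepest ascent and arbitrary improving rules, within identifiable statistical models and on sampled data.

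## 2 Hill climbing under separated error variances

### 2.1 Preliminary

Let $[p]=\{1,\dots,p\}$. We label the variables so that the true ordering is $\iota=(1,\dots,p)$, and consider the model

$$
\mathsf X_j=\sum_{i<j}B^*_{ij}\mathsf X_i+e_j,\qquad e_j\sim \mathrm N(0,\omega_j)\ \text{independently}. \tag{1}
$$

Its covariance matrix is $\Sigma^*$, with condition number $\kappa$. For a data matrix $X$ whose $n$ rows are independent copies of $\mathsf X$, put $\hat\Sigma=X^{\mathrm T}X/n$. Matrix norms are operator norms.

Given a positive definite $\Sigma$, let $v_j(S)$ be the conditional variance of variable $j$ given the variables in $S$. Let $\rho_{ij}(S)$ be the partial correlation of $i$ and $j$ given $S$. We call $\Sigma$ *generic* if all its partial correlations are nonzero. Let $\mathrm{PRED}_j(\sigma)$ be the set of variables in front of $j$ in an ordering $\sigma$. We call $v_j(\mathrm{PRED}_j(\sigma))$ the *pivot* of $j$. The trace of $\sigma$ is the sum of the pivots,

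$$
f(\sigma)=\sum_{j=1}^p v_j(\mathrm{PRED}_j(\sigma)).
$$

An R2R move, or simply a *move*, takes one variable and inserts it at an earlier position. Its *gain* is the decrease in $f$, and it is *improving* if its gain is positive. A *local optimum* is an ordering with no improving move, so weak local optima are included.

**Algorithm 1** (Steepest ascent; Chang and Kim, 2025). Given $\Sigma$ and an initial ordering, repeatedly make a move of largest gain, until a local optimum is reached.

Our results hold for every way of breaking ties. We say that the error variances are *separated with margin* $\gamma\ge 0$ if

$$
(1+\gamma)\,\omega_i\le \mathrm{Var}(\mathsf X_j\mid \mathsf X_{[p]\setminus\{j\}})\qquad\text{for all } i<j. \tag{2}
$$

The case $\gamma=0$ is the hypothesis of Theorem 2 of Chang and Kim (2025). It implies $\omega_1\le\dots\le\omega_p$.

### 2.2 Exponentially long ascents without spurious local optima

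**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $R,L,r\ge1$ and $p\ge r\{(4R-2)L+4\}$ be integers, and put $\delta=p^{-CL}$. Then there is a model (1), with the eigenvalues of $\Sigma^*$ in $[1/2,2]$, such that:*

*(a) Condition (2) holds with $\gamma=\delta$. The true ordering is the only local optimum for $\Sigma^*$, and it can be reached from any ordering by at most $p-1$ improving moves.*

*(b) For every input $\Sigma$ with $\|\Sigma-\Sigma^*\|\le\delta$, Algorithm 1 started from a uniformly random ordering makes at least $R^L$ moves with probability at least $1-(5/6)^r$.*

*Proof.* See Section A.2. ∎

For $p\ge10$, the choice $R=2$, $r=1$ gives $2^{\lfloor (p-4)/6\rfloor}$ moves with probability at least $1/6$. The choice $R=2$, $r=\lfloor\sqrt p\rfloor$ gives $2^{\Omega(\sqrt p)}$ moves with probability $1-2^{-\Omega(\sqrt p)}$, so polynomially many random restarts do not help.

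### 2.3 Polynomial convergence on samples

In Theorem 1, the short path to the true ordering requires moves of very small gain, which steepest ascent postpones. In a sample, the relevant partial correlations are unlikely to be much smaller than $n^{-1/2}$, whatever their population values. This bounds those gains from below.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that model (1) satisfies (2) with $\gamma\in(0,1]$. Let $\beta\in(0,1)$ and $n\ge C\{p+\log(1/\beta)\}/\gamma^2$. With probability at least $1-\beta$, Algorithm 1 with input $\hat\Sigma$ stops at the true ordering from every initial ordering, after at most*

$$
\frac{16\,\kappa\, n\,p^5}{\gamma\beta^2}
$$

*moves.*

*Proof.* See Section A.3. ∎

Since $1/\gamma\le\sqrt n$, this bound is polynomial in $n$, $p$, $\kappa$ and $1/\beta$. Any bound in terms of these four quantities that is polynomial in $p$ must contain a positive power of $n$.

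**Corollary 1.** *There are $c>0$ and a sequence of models and sample sizes, with $n$ growing faster than every power of $p$, with the following properties. The hypotheses of Theorem 2 hold with $\kappa\le4$ and $\beta=1/10$. Algorithm 1 with input $\hat\Sigma$ and an independent uniform start makes at least $n^c$ moves with probability at least $1/7$.*

*Proof.* Apply Theorem 1 with $r=1$, $R=L\ge2$ and $p=4L^2$. Take $n=p^{C'L}$ for a large integer constant $C'$. The sample size condition of Theorem 2 then holds. By Lemma 2 in Section A.1, $\|\hat\Sigma-\Sigma^*\|\le\delta$ with probability at least $9/10$. Finally, $p\le L^4$ gives $L^L\ge n^{1/(4C')}$. ∎

*Remark 1 (A bound that depends only on $p$).* Suppose that the input is generic and that $v_i(\emptyset)<v_j([p]\setminus\{j\})$ for all $i<j$. This strengthens (2) by putting a marginal variance on the left. Then Algorithm 1 reaches $\iota$ within $p(p-1)/2$ moves.

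To see this, note from Lemma 1 in Section A.1 that passing a larger label is always a gain and passing a smaller label is always a loss. A moved variable therefore lands just before a larger label, and either at the front or just after a smaller label. Cut the initial ordering into $p$ numbered singleton segments, and assign each moved variable to the segment of its new right neighbor. Every segment remains increasing, so each move sends a variable to a strictly earlier segment. The sum of the variables' segment numbers starts at $p(p+1)/2$ and never falls below $p$.

## 3 Hill climbing under equal error variances

If $j$ has a child, the right side of (2) is smaller than $\omega_j$. Thus (2) excludes every equal-variance model in which a variable other than the first has a child. It is natural to ask whether sampling noise, or a better rule for choosing moves, ensures fast termination in such models. Neither does.

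**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. In each case below, there are a model (1) and an ordering $\sigma_0$ such that, for each $n\ge Cp$, the following holds with probability at least $1-e^{-p}$: every sequence of improving moves for $\hat\Sigma$ that leads from $\sigma_0$ to a local optimum has length at least $T$.*

*(a) $p$ is a multiple of $11$, the error variances are unrestricted, and $T=2^{p/11-1}$.*

*(b) $p\ge C$, all error variances equal one, and $T=2^{c\sqrt p}$.*

*Proof.* See Section A.4. ∎

The theorem covers steepest ascent, first improvement and randomized hill climbing. The construction survives sampling because $\hat\Sigma$ preserves all conditional variances up to a small relative error, and every decision in the construction has a constant relative margin.

*Remark 2 (Scope of the results).* All three theorems concern the unpenalized trace and R2R moves, and the sample results require $n>p$. The lower bounds are worst-case statements: the DAGs are not required to be sparse, and the constants are large. In Theorem 3 the start is prescribed and $\kappa$ grows superpolynomially. In case (b), the local optimum reached is not a causal ordering. None of this makes the learning problem hard, since sequential methods recover a causal ordering in polynomial time under weakly increasing variances (Chen et al., 2019; Park, 2020).

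# Appendix

## A Proofs

All constants in $O(\cdot)$ are absolute.

### A.1 Auxiliary results

The first identity is known in lattice reduction in an equivalent form (Yasuda and Yamaguchi, 2019).

**Lemma 1.** *Suppose that a move from $\sigma$ takes $j$ past the set of variables $J$, and put $S_i=\mathrm{PRED}_i(\sigma)$. Its gain is*

$$
\sum_{i\in J}\rho_{ij}(S_i)^2\{v_i(S_i)-v_j(S_i)\}.
$$

*No pivot increases, except possibly that of $j$.*

*Proof.* Exchanging an adjacent pair $(i,j)$ that follows a set $S$ replaces the pivots $v_i(S)$ and $(1-\rho^2)v_j(S)$ by $v_j(S)$ and $(1-\rho^2)v_i(S)$, where $\rho=\rho_{ij}(S)$. Sum over the successive exchanges. ∎

We say that $\Sigma$ is *$\eta$-close* to $\Sigma'$ if $(1-\eta)\Sigma'\preceq\Sigma\preceq(1+\eta)\Sigma'$.

**Lemma 2.** *Let $\eta,\beta\in(0,1)$. If $\Sigma$ is $\eta$-close to $\Sigma'$, the same holds for their conditional covariance matrices given any set of variables. If $n\ge36\{p+\log(2/\beta)\}/\eta^2$, then $\hat\Sigma$ is generic and $\eta$-close to $\Sigma^*$ with probability at least $1-\beta$.*

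*Proof.* The quadratic form of a conditional covariance matrix is obtained by minimizing the full form over the conditioning coordinates. This proves the first claim.

The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t^2=2\log(2/\beta)$. Then $(\sqrt p+t)/\sqrt n\le\eta/3$, which gives closeness. The matrix $\hat\Sigma$ is almost surely generic because it has a density. ∎

The next lemma quantifies the move used by Chang and Kim (2025) in the proof of their Theorem 2.

**Lemma 3.** *Suppose that $v_i([p]\setminus\{i\})-v_j([j-1])\ge\Delta>0$ for all $j<i$. Let $\sigma\ne\iota$, let $j$ be the least index with $\sigma(j)\ne j$, and put $x=\sigma(j)$. Moving $j$ to position $j$ gains at least $\rho_{jx}([j-1])^2\Delta$.*

*Proof.* Each passed variable $i$ has $i>j$ and $S_i\supseteq[j-1]$. Hence $v_i(S_i)-v_j(S_i)\ge\Delta$. Keep only the term $i=x$ in Lemma 1. ∎

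### A.2 Proof of Theorem 1

We first replace the trace by a quadratic objective. An *instance* consists of a finite set $V$, integers $h_j$, and symmetric integer weights $w_{ij}\ge0$ with $w_{jj}=0$. Define

$$
P_j(S)=h_j-\sum_{i\in S}w_{ij},\qquad E(\sigma)=\frac12\sum_{j\in V}P_j(\mathrm{PRED}_j(\sigma))^2 .
$$

Summing over adjacent exchanges shows that moving $j$ past $J$ lowers $E$ by

$$
\sum_{i\in J}w_{ij}\{P_i(S_i)-P_j(S_i)\}. \tag{3}
$$

We call (3) the gain in the instance. It is an integer, and it does not change when the same constant is added to every $h_j$.

A *run* makes moves of largest gain, with arbitrary ties, until no gain is positive. The instance is *bounded by* $H\ge1$ if $|h_j|+\sum_iw_{ij}\le H$ for all $j$. An ordering $\tau$ is *separating* if $P_i(\mathrm{PRED}_i(\tau))<P_j(V\setminus\{j\})$ whenever $i$ precedes $j$ in $\tau$.

**Lemma 4.** *Consider an instance on $[p]$ bounded by $H$. Put $K=pH$ and $\varepsilon=c_0K^{-5}$, where $c_0$ is a small absolute constant. Define*

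$$
\Sigma_\varepsilon=I+\varepsilon A+\varepsilon^2\,\mathrm{diag}(h),\qquad A_{ij}=\sqrt{w_{ij}} .
$$

*Every symmetric $\Sigma$ with $\|\Sigma-\Sigma_\varepsilon\|\le\varepsilon^3$ has eigenvalues in $[1/2,2]$. For all $j\notin S$ and all $\sigma$, it satisfies*

$$
\left|\frac{v_j(S)-1}{\varepsilon^2}-P_j(S)\right|\le\frac14,\qquad
\left|\frac{f(\sigma)-p-\log\det\Sigma}{\varepsilon^4}-E(\sigma)\right|\le\frac14 .
$$

*Proof.* We have $\|\Sigma-I\|\le3\varepsilon K$, which gives the eigenvalue bounds and $\Sigma_{SS}^{-1}=I+O(\varepsilon K)$. Also $\Sigma_{Sj}=\varepsilon A_{Sj}+O(\varepsilon^3)$. Therefore

$$
v_j(S)=\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj}=1+\varepsilon^2P_j(S)+O(\varepsilon^3K^3).
$$

Write the pivots of $\sigma$ as $1+x_j$. Their product is $\det\Sigma$, so

$$
f(\sigma)-p-\log\det\Sigma=\sum_j\{x_j-\log(1+x_j)\}=\varepsilon^4E(\sigma)+O(\varepsilon^5K^5).
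$$

Both bounds follow when $c_0$ is small. ∎

The next lemma makes an instance repeat its run $R$ times. New elements pass through it one at a time, and alternately start it and reset it. Each such element is held back by another one whose move has a very small gain.

**Lemma 5.** *Let $q\ge8$ and $R\ge1$ be integers, and put $M=4R-2$. Consider an instance on a nonempty set $V$, bounded by $H$, with $|V|+M\le q$. Suppose that $w_{ij}\ge1$ for $i\ne j$ and that there is a separating ordering $\tau$. Suppose also that every run from some ordering $\alpha$ begins with $T$ moves of gain at least $H/q^2$.*

*Then there is an instance on $V\cup\{z_1,\dots,z_M\}$, bounded by $H'=q^{18}H$, with positive off-diagonal weights and a separating ordering, that has the following property. For every ordering $\pi$ of $V$, every run from $(\pi,z_1,\dots,z_M)$ begins with $R(T+1)$ moves of gain at least $H'/q^2$.*

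*Proof.* Label $V=[k]$ so that $\alpha=(1,\dots,k)$. In our application $H$ is an integer. Put $N=q^{11}$, $U=NH$ and $D=q^6U$. For $i,j\in V$ and $m\neq m'$, define

$$
w'_{ij}=Nw_{ij},\qquad h'_i=Nh_i+3Ui,\qquad w'_{z_mz_{m'}}=q^4U,\qquad h'_{z_m}=-(M+1-m)D,
$$

$$
w'_{z_mi}=\begin{cases}1,& m\text{ odd},\\ 3Ui,& m\equiv2 \pmod 4,\\ 3U(k+1-i),& m\equiv0\pmod 4.\end{cases}
$$

For every $S$, both $|P'_i(S)|$ and $|P'_{z_m}(S)-h'_{z_m}|$ are at most $q^5U\le D/8$. Thus, if $a\in V$ or $a=z_{m'}$ with $m'>m$, then

$$
D/2\le P'_a(S)-P'_{z_m}(S')\le qD\qquad\text{for all }S,S'. \tag{4}
$$

The new instance is bounded by $qD=H'$.

We say that an ordering $(z_1,\dots,z_m,\pi,z_{m+1},\dots,z_M)$ is at *stage* $m$. By (3) and (4), the following hold at this stage.

- A move in which one $z$ passes another has negative gain. That exchange loses at least $q^4UD/2$, while passing elements of $V$ gains at most $3q^3UD$.
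- An element of $V$ loses at each $z$ that it passes, so a run never makes such a move.
- The element $z_{m+1}$ gains at each element of $V$ that it passes. Its best move passes all of $V$ and leads to stage $m+1$. This move gains at least $D/2$. If $m+1$ is odd, it gains at most $q^2D=q^8U$.

Hence each move of a run either rearranges $\pi$ or advances the stage. The run cannot stop before stage $M$, and every move until then gains at least $D/2$.

Now consider the moves within $\pi$. Up to a common constant, $h'_i-\sum_{l\le m}w'_{z_li}$ equals $Nh_i+3Ui$ if $m\equiv0,1\pmod4$. It equals $Nh_i$ if $m\equiv2,3\pmod4$.

Let $m\equiv0$. Within $\pi$ we then have $P'_j(S)-P'_i(S)\ge U$ for $i<j$. If $\pi\ne\alpha$, exchanging an adjacent inverted pair gains at least $NU>q^8U$. So the stage advances only when $\pi=\alpha$. At the next stage every move within $\alpha$ has negative gain. The run therefore enters each stage $m\equiv2$ with $\pi=\alpha$.

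Let $m\equiv2$. The gains within $\pi$ are now $N^2$ times those of the original instance. Since $N^2H/q^2=q^9U>q^8U$, the next $T$ moves follow a run of the original instance from $\alpha$.

There are $R$ such stages, and the last is stage $M$. Counting also the moves that enter them gives at least $R(T+1)$ moves. Every move up to this point gains at least $D/2\ge H'/q^2$.

Finally, $(z_1,\dots,z_M,\tau)$ is separating. For pairs that involve some $z_m$, this follows from (4). For pairs within $V$, it follows from $M\equiv2\pmod 4$. ∎

*Proof of Theorem 1.* Take $q=2p$. Start from a single element with $h=0$, $H=1$ and $T=0$. Apply Lemma 5 $L$ times with parameter $R$, and then once with parameter $1$. We obtain an instance $\mathcal I$ on a set $V\cup\{z_1,z_2\}$ of size $(4R-2)L+3$, bounded by $H=q^{18(L+1)}$. Every run from any ordering $(\pi,z_1,z_2)$ has at least $R^L$ moves.

*Random starts.* Double all the data of $\mathcal I$. Add an element $t$ with $h_t=30H^2+p$, with weight one to each element of $V$, and with weight zero to $z_1$ and $z_2$. Appending $t$ to the separating ordering keeps it separating, because doubling made all margins at least two.

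In (3), the pairs not involving $t$ contribute at most $12H^2$ in total absolute value. An element of $V$ that passes $t$ gains at least $27H^2$ there. So, while some element of $V$ is behind $t$, a run moves such an element past $t$.

Suppose that $t,z_1,z_2$ initially appear in this order, which has probability $1/6$. The run then reaches an ordering $(\pi,t,z_1,z_2)$. From then on no move of $t$ has positive gain, and $t$ stays behind $V$. The gains of all other moves are four times those in $\mathcal I$. At least $R^L$ further moves follow.

Take $r$ disjoint copies of this instance, and add singletons to reach $p$ elements. Give weight zero to pairs in different components. Shift the $h_j$ by a constant on each component, so that the concatenation of the separating orderings is separating. The resulting instance is bounded by $p^{O(L)}$. A run induces a run on each copy, and a uniform start induces independent uniform starts. So the run has at least $R^L$ moves with probability at least $1-(5/6)^r$.

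*The Gaussian model.* Apply Lemma 4, and choose a generic $\Sigma^*$ within $\varepsilon^3/2$ of $\Sigma_\varepsilon$. Relabel the separating ordering as $\iota$. Regressing each variable on its predecessors defines a model (1) with covariance $\Sigma^*$. Choose $C$ so that $\delta\le\varepsilon^3/2$.

The first bound in Lemma 4 gives $v_j([p]\setminus\{j\})-\omega_i\ge\varepsilon^2/2$ for $i<j$. Since $\omega_i\le2$, condition (2) holds with $\gamma=\delta$. By Lemma 3, every $\sigma\neq\iota$ has an improving move that lengthens its correct prefix. This proves (a).

Let $\|\Sigma-\Sigma^*\|\le\delta$. Values of $E$ differ by integers, so the second bound in Lemma 4 shows that $E(\sigma)<E(\sigma')$ implies $f(\sigma)<f(\sigma')$. Algorithm 1 therefore follows a run of the instance until that run ends. This proves (b). ∎

### A.3 Proof of Theorem 2

Hats denote quantities computed from $\hat\Sigma$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma^*$. By Lemma 2, $\hat\Sigma$ is $(\gamma/8)$-close to $\Sigma^*$ with probability at least $1-\beta/2$. On this event every trace lies in $[0,2p\lambda_{\max}]$. Moreover, for $j<i$, condition (2) gives

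$$
\hat v_i([p]\setminus\{i\})-\hat v_j([j-1])\ge\{(1-\gamma/8)(1+\gamma)-(1+\gamma/8)\}\,\omega_j\ge\gamma\lambda_{\min}/2 .
$$

Lemma 3 involves only the partial correlations $\hat\rho=\hat\rho_{jx}([j-1])$ with $j<x$, and there are fewer than $p^2/2$ of them. Fix one. The corresponding $2\times2$ Schur complement of $n\hat\Sigma$ is Wishart with $n'=n-j+1$ degrees of freedom. So $\hat\rho$ is distributed as the cosine of the angle between the two columns of a centered bivariate Gaussian sample of size $n'$.

Condition on the first column. Then $\hat\rho^2=Z^2/(Z^2+W)$, where $Z$ is normal with variance one and $W\sim\chi^2_{n'-1}$ is independent of $Z$. The density of $Z$ is at most $(2\pi)^{-1/2}$. For $0<t\le1/2$, it follows that

$$
\Pr(|\hat\rho|\le t)\le\Pr\big(|Z|\le t\sqrt{2W}\big)\le\frac{2t}{\sqrt\pi}\,\mathrm E\sqrt W\le2t\sqrt n .
$$

Take $t=\beta/(2p^2\sqrt n)$. With probability at least $1-\beta/2$, all these partial correlations exceed $t$ in absolute value.

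On both events, Lemma 3 shows that every $\sigma\ne\iota$ has a move of gain at least

$$
\frac{t^2\gamma\lambda_{\min}}2=\frac{\beta^2\gamma\lambda_{\min}}{8np^4}.
$$

In particular, $\iota$ is the unique minimizer of the trace, and Algorithm 1 stops there and nowhere else. Each of its moves gains at least the displayed amount. Dividing $2p\lambda_{\max}$ by this amount gives the bound. ∎

### A.4 Proof of Theorem 3

An arbitrary improving rule need not postpone small gains. We therefore build nested blocks in which each level can advance only after the level inside it has finished.

**The blocks.** Let $\varepsilon>0$ now be a sufficiently small absolute constant. A *block of level* $l\ge0$ has an input $u=(u_1,\dots,u_7)$ and $11(l+1)$ variables. Take fresh independent standard normal variables $\zeta,\xi_0,\dots,\xi_8,e_0,e_8,e_y,e_t$, and define

$$
\begin{aligned}
z_0&=\zeta+\varepsilon^{-4}u_2+\varepsilon^{-2}u_6+\varepsilon^4\xi_0+e_0,\\
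y&=\zeta+\varepsilon^{-3}u_4+\varepsilon^4\xi_8+\sum_{m=1}^7\sqrt{r_m}\,\xi_m+\varepsilon^{-1}e_y,\\
z_m&=\varepsilon^{20}\xi_m\qquad(1\le m\le7),\\
z_8&=\varepsilon^{20}(\xi_8+u_3+u_7+e_8),\\
t&=\varepsilon^{40}(\xi_0+u_1+u_5+e_t).
\end{aligned}
$$

The remaining variables form the *inner block* $V$. If $l=0$, it is empty. Otherwise it is $\varepsilon^{30}$ times a block of level $l-1$ with input $(\xi_1,\dots,\xi_7)$.

Put $\theta_m=\mathrm{Var}(\xi_m\mid\xi_1,\dots,\xi_{m-1},V)$, which depends only on the inner block, and set

$$
r_m=\begin{cases}\varepsilon^{40}(1-\theta_m)-\varepsilon^{68}/20,& l\ge1\text{ and }m\text{ odd},\\ 2\varepsilon^{40},&\text{otherwise}.\end{cases}
$$

In the first case $\theta_m\le3/4$, since some inner variable is proportional to $\xi_m$ plus three independent standard normal terms. Thus $0<r_m\le2\varepsilon^{40}$.

We order the block partially by

$$
z_0\prec z_1\prec\dots\prec z_8,\qquad y\prec V\prec t,\qquad y\prec t,
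$$

together with the partial order inside $V$. An ordering is *admissible* if it respects $\prec$. For $-1\le m\le8$, an admissible ordering is at *stage* $m$ if it has the form

$$
(z_0,\dots,z_m,\;y,\;\pi,\;t,\;z_{m+1},\dots,z_8),
$$

where $\pi$ orders $V$. The *jump* of $z_m$ is the move from stage $m-1$ to stage $m$.

An admissibly ordered block is *ready* if $t$ precedes $z_0$, which is equivalent to stage $-1$. It is *done* if $z_8$ precedes $y$, which is equivalent to stage $8$.

**Contexts.** A block is in *context* $k\in\{0,\dots,7\}$ if:

- its input is Gaussian and independent of all the fresh normal variables in the block;
- $u_1=\dots=u_k=0$;
- the covariance of the other inputs lies between $(1-14\varepsilon^{40})I$ and $I$.

The context is *exact* if this covariance is $I$. By Lemma 2, passing to the exact context changes conditional variances by a factor $1+O(\varepsilon^{40})$. We call the contexts $2,3,6,7$ *on*, and the others *off*.

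Suppose that a block in some context is at stage $m$. Given the variables in front of $V$, the inner block, after centering and rescaling, is in context $\min\{\max(m,0),7\}$. Indeed, those variables reveal the inputs $\xi_i$ with $i\le m$. They involve the other inputs only through $y$, which has private noise of variance at least one, and $\sum_i r_i\le14\varepsilon^{40}$. The same conclusion holds if we also condition on $t$.

**Lemma 6.** *The following hold for a block of any level in any context.*

*(a) Given any set of other variables in the block, each $z_m$ has at least twice the conditional variance of each element of $V\cup\{t\}$. Likewise, $y$ has at least twice the conditional variance of each of $z_1,\dots,z_8$. If the context is on, then $\mathrm{Var}(y)\ge2\,\mathrm{Var}(z_0)$. If it is off, then $\mathrm{Var}(z_0)\ge2\,\mathrm{Var}(y)$.*

*(b) In an off context, at any stage $m\ge0$, moving $y$ to the front gains at least $\varepsilon^{70}$.*

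*(c) In an on context, the jump of $z_m$ gains at least $\varepsilon^{70}$, with two exceptions when $l\ge1$. If $m\in\{1,5\}$ and the inner block is not ready, or if $m\in\{3,7\}$ and the inner block is not done, the jump loses at least $\varepsilon^{70}$.*

*Proof.* By induction on the level, the variances in a block sum to $O(\varepsilon^{-8})$. Those in $V\cup\{t\}$ sum to $O(\varepsilon^{52})$. Those of all variables other than $z_0$ and $y$ sum to $O(\varepsilon^{40})$.

*Part (a).* Because of their private noise, $z_0$, $y$ and $z_8$ have conditional variances at least $1$, $\varepsilon^{-2}$ and $\varepsilon^{40}$. For $1\le m\le7$, the term $\xi_m$ enters only $z_m$, $y$ and at most one inner variable. The ratio of its coefficient to that of the private noise is at most $1$ in $y$, and at most $\varepsilon^{-4}$ in the inner variable. So $z_m$ has conditional variance at least $\varepsilon^{40}/(2+\varepsilon^{-8})\ge\varepsilon^{48}/2$.

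Up to factors that tend to one as $\varepsilon\to0$, the variances of $z_0$ and $y$ are as follows.

| Context | $0,1$ | $2,3$ | $4,5$ | $6,7$ |
|---|---|---|---|---|
| $\mathrm{Var}(z_0)$ | $\varepsilon^{-8}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $2$ |
| $\mathrm{Var}(y)$ | $\varepsilon^{-6}$ | $\varepsilon^{-6}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

This proves (a).

*The moves of $y$, $z_0$ and $z_8$.* Here we may assume that the context is exact, at a cost of $O(\varepsilon^{32})$ in the gain. Then $\mathrm{Cov}(z_0,y)=1$. When these two variables are adjacent at the front, moving the one of smaller variance past the other gains

$$
\left|\frac1{\mathrm{Var}(z_0)}-\frac1{\mathrm{Var}(y)}\right|\ge\frac{\varepsilon^6}2 .
$$

By Lemma 1, the loss incurred before this last exchange is at most the increase in the pivot of the moving variable.

When $y$ passes $z_m,\dots,z_1$, this increase is at most $\varepsilon^8+\sum_ir_i$. When $z_0$ passes $t$ and $V$, it is at most

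$$
\mathrm{Var}(z_0\mid y)-\mathrm{Var}(z_0\mid y,\xi_0,\dots,\xi_7)=\varepsilon^8+O(\varepsilon^{40}).
$$

This proves (b), and it proves (c) for $m=0$.

The jump of $z_8$ lowers the pivot of $y$ by at least $\varepsilon^8/4$, and raises the pivot of $z_8$ by at most $4\varepsilon^{40}$. This proves (c) for $m=8$.

*The jumps of $z_1,\dots,z_7$.* We no longer assume an exact context. Let $f_k(\pi)$ be the trace of the unscaled inner block in the exact context $k$. The jump of $z_m$ has four effects:

- The pivot of $y$ falls by exactly $r_m$.
- The pivot of $z_m$ changes from $\varepsilon^{40}\theta_m+O(\varepsilon^{80})$ to $\varepsilon^{40}$.
- The inner context changes from $m-1$ to $m$.
- The pivot of $t$ changes by $O(\varepsilon^{80})$.

Hence the gain is

$$
r_m-\varepsilon^{40}(1-\theta_m)+\varepsilon^{60}\{f_{m-1}(\pi)-f_m(\pi)\}+O(\varepsilon^{80}). \tag{5}
$$

The difference in braces is nonnegative. If $r_m=2\varepsilon^{40}$, the gain is therefore at least $\varepsilon^{40}/2$.

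Now let $l\ge1$ and let $m$ be odd. Mark the variables of the unscaled inner block by primes. Only the pivots of $z_0'$ and $y'$ matter in the braces, up to an error $O(\varepsilon^{40})$. By admissibility, $t'$ never precedes $y'$, and $z_8'$ never precedes $z_0'$.

For $m\in\{1,5\}$, the input $\xi_m$ enters only $t'$. The pivot of $y'$ is thus unchanged. The pivot of $z_0'$ changes only if $t'$ precedes $z_0'$, that is, if the inner block is ready. It then falls by $\varepsilon^8$ times the decrease in $\mathrm{Var}(\xi_0'\mid t')$. This decrease is $3/4-2/3=1/12$ for $m=1$, and $2/3-1/2=1/6$ for $m=5$.

For $m\in\{3,7\}$, the input $\xi_m$ enters only $z_8'$. The pivot of $z_0'$ is unchanged. The pivot of $y'$ changes only if the inner block is done. By the same calculation with $\mathrm{Var}(\xi_8'\mid z_8')$, it then falls by $\varepsilon^8/12$ or $\varepsilon^8/6$.

So (5) equals $\varepsilon^{68}(a-1/20)+O(\varepsilon^{80})$, where $a=0$ in the exceptional cases and $a\ge1/12$ otherwise. This proves (c). ∎

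**Enforcing admissibility.** Let $Y$ be the vector of variables of a block of level $L$ with input zero. This block is in context $7$, which is on. The proof of Lemma 6(a), together with the private noise in $t$, shows that each $Y_j$ has conditional variance at least $2^{-O(L+1)}$ given all the others. In particular, $\mathrm{Cov}(Y)$ is nonsingular. Define

$$
\mathsf X_j=Y_j+\Gamma\sum_{i\prec j}Y_i,\qquad \Sigma_0=\mathrm{Cov}(\mathsf X).
$$

If $S$ is closed downward under $\prec$, then $\mathsf X_S$ and $Y_S$ span the same space. So an admissible ordering has the same pivots for $\mathsf X$ as for $Y$. In any other ordering, the first variable that violates $\prec$ has pivot at least $\Gamma^2\lambda_{\min}(\mathrm{Cov}(Y))$. Choose $\Gamma$ so that this exceeds $4\sum_j\mathrm{Var}(Y_j)$.

Put $\eta=\varepsilon^{90}$, and let the input $\Sigma$ be generic and $\eta$-close to $\Sigma_0$. Improving moves then preserve admissibility. Contexts will always refer to $\Sigma_0$, and gains to $\Sigma$.

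Consider a block that occupies consecutive positions and is in some context given the variables in front of it. In the units of that block, replacing $\Sigma_0$ by $\Sigma$ changes the gain of an admissible move inside the block by $O(\eta\varepsilon^{-8})$. So the signs in Lemma 6(b) and (c) are preserved. The comparisons in Lemma 6(a) remain strict. By Lemma 1 and genericity, they determine the signs of the corresponding adjacent exchanges.

**Lemma 7.** *Consider such a block, of level $l$, in an admissible ordering.*

*(a) If no move inside the block is improving, then the block is done if its context is on, and ready if its context is off.*

*(b) If its context is on, every sequence of improving moves inside the block that takes it from ready to done has length at least $2^l$.*

*Proof.* We use induction on $l$.

(a) No $z_m$ is immediately followed by an element of $V\cup\{t\}$, since exchanging the two would be admissible and improving. Hence the block is at some stage $m$. In an off context, Lemma 6(b) forces $m=-1$.

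In an on context, suppose that $m<8$. If $l\ge1$, the induction hypothesis shows that the inner block is ready when $m\in\{0,4\}$, and done when $m\in\{2,6\}$. So the jump of $z_{m+1}$ is improving by Lemma 6(c). This is a contradiction.

(b) The claim is clear for $l=0$, so let $l\ge1$. At stage $m$, the admissible moves are those of $y$, those of $z_{m+1}$, and those inside $V$. By Lemma 6(a), no move of $y$ is improving. Neither is a move of $z_{m+1}$ that stops behind $y$. The sequence therefore consists of the jumps of $z_0,\dots,z_8$ in this order, separated by moves inside $V$.

When $z_1$ jumps, the inner block is ready, by Lemma 6(c). It remains ready during stage $1$. Indeed, only a move of $z_0'$ could change this, and in an off context $z_0'$ loses at every variable that it can pass.

So stage $2$ begins with the inner block ready and in an on context. By Lemma 6(c), $z_3$ can jump only when the inner block is done. Stage $2$ therefore contains at least $2^{l-1}$ moves. The same argument with $z_5,z_6,z_7$ gives at least $2^{l-1}$ moves at stage $6$. ∎

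*Proof of Theorem 3(a).* Take $L=p/11-1$ and $\Sigma^*=\Sigma_0$. Let $\sigma_0$ be an admissible ordering in which the outermost block is ready. By Lemma 2, $\hat\Sigma$ is generic and $\eta$-close to $\Sigma_0$ with probability at least $1-e^{-p}$ when $n\ge Cp$. By Lemma 7(a), the outermost block is done at any local optimum reached from $\sigma_0$. By Lemma 7(b), reaching it takes at least $2^L$ moves. ∎

*Proof of Theorem 3(b).* We realize $\Sigma_0$ as a conditional covariance matrix in an equal-variance model.

Rescale $\Sigma_0$ so that $\sum_j\mathrm{Var}(Y_j)=1$. Along an admissible ordering, write $\Sigma_0=A\,\mathrm{diag}(d_j)A^{\mathrm T}$ with $A$ unit lower triangular. The $d_j$ are pivots, so $2^{-O(L+1)}\le d_j<1$.

Given a standard normal variable $e$ and $d\in(0,1)$, we *measure $e$ to accuracy $d$* as follows. Put $k=\lceil\log_2(1/d)\rceil$ and define

$$
W_i=c_i\{e-\mathrm E(e\mid W_1,\dots,W_{i-1})\}+\nu_i\qquad(1\le i\le k).
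$$

Here the $\nu_i$ are fresh standard normal variables, and $c_i$ is chosen so that $\mathrm{Var}(W_i)=d^{-1/k}\in[1,2]$. The $W_i$ are independent. Conditioning on $W_i$ divides the conditional variance of $e$ by $\mathrm{Var}(W_i)$. Hence $\mathrm{Var}(e\mid W_1,\dots,W_k)=d$.

Now take independent standard normal variables $e_s,e_g,e_x,e_b$ and an independent standard normal vector $\mathbf e$. Define

$$
s=e_s,\qquad g=\Lambda s+e_g,\qquad x=2e_g+e_x,\qquad b=\Lambda x+\frac s{10}+e_b,\qquad \mathsf Z=\Lambda e_g\mathbf 1+A\mathbf e,
$$

where $\Lambda$ is large. Measure the $j$th coordinate of $\mathbf e$ to accuracy $d_j$ for each $j$, and measure $e_b$ to accuracy $1/100$. Let $W$ collect all the measurements.

This uses $O((L+1)^2)$ variables. Choose $L$ of order $\sqrt p$, and add independent standard normal variables to $W$ so that the total is $p$. In the order $(s,g,x,b,\mathsf Z,W)$, each variable is a linear function of its predecessors plus its own independent standard normal error. So this is a model (1) in which all error variances equal one.

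Suppose that $\hat\Sigma$ is generic and $\eta$-close to the covariance of this model. By Lemma 2, this has probability at least $1-e^{-p}$. Consider an ordering

$$
(W,\;x,\;b,\;s,\;g,\;\pi), \tag{6}
$$

where $W$ is in any order and $\pi$ is an admissible ordering of $\mathsf Z$. The population pivots of $x,b,s,g$ are $5$, $1/50$, $1/2$ and $1/5$. The conditional covariance of $\mathsf Z$ given the other variables is $\Sigma_0$. In particular, the population trace of (6) is at most $5p$.

We check that every improving move stays inside $W$ or inside $\pi$.

- If $b$ passes $x$, or $g$ passes $s$, or an element of $\mathsf Z$ passes $g$, the moved variable gets a population pivot of at least $\Lambda^2/5$. For $\Lambda^2\ge100p$, such a move is not improving.
- The variable $x$ is independent of $W$ and has variance $5$, while each element of $W$ has variance at most $2$. By Lemma 1, no move of $x$ is improving.
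- When $s$ passes $b$, the population pivots $(1/50,\,1/2)$ become $(1,\,1/100)$. The sample loss is $0.49+O(\eta)$. The variable $s$ is independent of $(W,x)$, so its sample conditional variance stays within $1\pm\eta$ during any further exchanges. For these exchanges, $\prod(1-\hat\rho^2)\ge(1-\eta)/(1+\eta)$, and so $\sum\hat\rho^2=O(\eta)$. By Lemma 1 they gain $O(\eta)$ in total. Hence no move of $s$ is improving.

Moves inside $\pi$ are evaluated with the sample conditional covariance of $\mathsf Z$ given the other variables. This matrix is generic and $\eta$-close to $\Sigma_0$, and it does not depend on the order within $W$. So improving moves preserve the form (6).

Let $\sigma_0$ have the form (6), with the outermost block of $\pi$ ready. By Lemma 7, every improving sequence from $\sigma_0$ to a local optimum contains at least $2^L\ge2^{c\sqrt p}$ moves inside $\pi$. ∎
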